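\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\gr}{gr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Cl}{\mathcal{C}}
\numberwithin{equation}{section}

\begin{document}

\title[Lower bounds for the closest normal structured matrix]{Lower bounds for finding the closest normal structured matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

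\begin{abstract}
We study how fast a Jacobi-type algorithm can approach a closest normal matrix to a Hamiltonian, skew-Hamiltonian, per-Hermitian, or perskew-Hermitian matrix of order $2n$.
For each structure we construct a matrix on which every monotone Jacobi-type algorithm with a given block size needs at least $c\,\varepsilon^{1-p}$ steps to reach accuracy $\varepsilon$, where $p=2^{n^{2-o(1)}}$. The starting point depends on $\varepsilon$ and lies within $O(\varepsilon)$ of a solution.
A perturbation of this matrix of size $O(\varepsilon^p)$ can move the closest normal matrix by $\varepsilon$.
Assuming the exponential time hypothesis, exact structure-preserving maximization of the diagonal cannot be done in time $2^{n^{2-\delta}}$ for any $\delta>0$.
In all three bounds the power $2$ of $n$ is optimal.
\end{abstract}

\maketitle

\section{Introduction}

Let $\N$ be the set of normal matrices. The nearness problem
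\begin{equation}\label{minimization}
\min_{X\in\N}\|A-X\|_F
\end{equation}
is equivalent to maximizing the diagonal of $A$ under unitary similarity. It was analyzed in this form by Gabriel~\cite{Gabriel} and by Ruhe~\cite{Ruhe}, who treated it with a Jacobi algorithm. Surveys are given in~\cite{Higham,NP}. For unitary $Z$ we write
$$f_A(Z)=\|\diag(Z^HAZ)\|_F^2,\qquad X_A(Z)=Z\diag(Z^HAZ)Z^H,$$
so that $\|A-X_A(Z)\|_F^2=\|A\|_F^2-f_A(Z)$.

Begovi\'c Kova\v{c}~\cite{BK} extended this approach to four classes $\St\subset\C^{2n\times2n}$:
\begin{itemize}
\item Hamiltonian matrices, for which $JA$ is Hermitian,
\item skew-Hamiltonian matrices, for which $JA$ is skew-Hermitian,
\item per-Hermitian matrices, for which $FA$ is Hermitian,
\item perskew-Hermitian matrices, for which $FA$ is skew-Hermitian.
\end{itemize}
Here $J=\left[\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right]$ and $F$ reverses the order of the coordinates. Let $\G$ be the group of unitary matrices that commute with $J$ in the first two cases and with $F$ in the last two. Maximizing $f_A$ over $\G$ amounts to finding a closest matrix to $A$ in
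$$\D=\{ZDZ^H \mid Z\in\G,\ D\in\St\text{ diagonal}\}.$$
Call an eigenvalue \emph{exceptional} if it is purely imaginary in the first and fourth case, and if it is real in the other two. The set $\D$ contains every normal matrix from $\St$ without exceptional eigenvalues. We denote by $\Cl(A)$ and $\Cl_\D(A)$ the sets of matrices closest to $A$ in $\N$ and in $\D$, respectively.

The Jacobi-type algorithm of~\cite{BK} increases $f_A$ by rotations from $\G$, and its accumulation points are stationary~\cite[Theorem 4.1]{BK}. That theorem gives no rate. Usevich, Li and Comon~\cite{ULC} proved that a closely related algorithm on the unitary group converges linearly near a maximum at which the Hessian has the largest possible rank. For the real case see~\cite{LUC}. We ask what can be guaranteed without such a regularity assumption, and we know of no earlier lower bound for this question.

Our bound does not depend on the pivot strategy or on the rotation angles. We say that unitary matrices $Z_0,Z_1,\ldots$ form an \emph{ascent sequence of width $b$} if $f_A(Z_{k+1})\geq f_A(Z_k)$ and $Z_{k+1}$ differs from $Z_k$ in at most $b$ columns. Ruhe's algorithm has width $2$, the algorithm of~\cite{BK} has width $4$, and block versions have larger width. The pivot condition in~\cite{BK} also ensures that, for some $\gamma>0$, every rotation that is carried out satisfies
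\begin{equation}\label{gain}
f_A(Z_{k+1})-f_A(Z_k)\geq\gamma\|\grad f_A(Z_k)\|_F^2,
\end{equation}
with the gradient taken on $\G$. See the proof of~\cite[Lemma 4.5]{BK}.

Table~\ref{table} summarizes the results. Its first row concerns sequences in $\G$ of fixed width that satisfy~\eqref{gain} and start with $f_A$ close to its maximum. The worst case is taken over $A$ and over the starting point. The upper bounds follow quickly from known results in real algebraic geometry, and the lower bounds are our contribution.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
worst-case quantity & lower bound & upper bound\\
\hline\hline
power of $1/\varepsilon$ in the steps needed for accuracy $\varepsilon$ & $2^{n^{2-o(1)}}$ & $2^{O(n^2)}$\\
reciprocal of the H\"older exponent of $\Cl_\D(A)$ & $2^{n^{2-o(1)}}$ & $2^{O(n^2)}$\\
time to decide whether $\max_\G f_A\geq\vartheta$ & $2^{n^{2-\delta}}$ & $2^{O(n^2)}$\\
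\hline
\end{tabular}
\medskip
\caption{The last lower bound holds for every $\delta>0$ under the exponential time hypothesis. Times are given up to factors polynomial in the input length.}\label{table}
\end{table}

Exponents exponential in the number of unknowns classically come from repeated squaring, see e.g.~\cite{Kollar}. To use this we have to realize a given system of equations exactly as a problem~\eqref{minimization}, and to fit $n^{2-o(1)}$ equations into a matrix of order $2n$. For the first task we describe equations by relations between subspaces, in the spirit of Reineke's theorem on quiver Grassmannians~\cite{Reineke}. The restriction to $\D$ is exactly what fixes the dimensions of these subspaces. For the second task we use Strassen's degeneration of matrix multiplication into independent scalar products~\cite{Strassen}.

In Section~\ref{sec:construction} we construct structured matrices whose closest normal matrices can all be listed. Then in Section~\ref{sec:packing} we encode systems of equations in them, and in Section~\ref{sec:rate} we bound the rate of convergence. Finally, Section~\ref{sec:complexity} deals with running time.

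\section{Structured matrices with prescribed closest normal matrices}\label{sec:construction}

\subsection{A common form of the four structures}

Multiplication by $\imath$ interchanges the first two classes, as well as the last two, and does not change $f_A$. Hence it is enough to treat
$$\St=\{A\mid A^H=\Sigma A\Sigma\},$$
where $\Sigma=\imath J$ or $\Sigma=F$. The exceptional eigenvalues are now the real ones. Up to a fixed order and fixed unimodular factors, the columns of the matrices in $\G$ are exactly the orthonormal bases
\begin{equation}\label{basis}
z_1,\ldots,z_n,\Sigma z_1,\ldots,\Sigma z_n.
\end{equation}
Thus $\D$ consists of the matrices in $\St$ that have an eigenbasis~\eqref{basis}. These descriptions are invariant under a unitary change of basis. Therefore we may work with any Hermitian unitary $\Sigma$ of trace zero.

Let $X\in\St$ be normal. If $Xz=\lambda z$, then $X\Sigma z=\Sigma X^Hz=\bar\lambda\Sigma z$. For real $x$, let $\sig(x)$ be the trace of $\Sigma$ on $\ker(X-xI)$. Nonreal eigenspaces are orthogonal to their images under $\Sigma$, so for every function $\varphi$
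\begin{equation}\label{traceformula}
\tr(\Sigma\varphi(X))=\sum_{x\in\mathbb{R}}\varphi(x)\sig(x).
\end{equation}
The same formula holds on any subspace invariant under $X$ and $\Sigma$. The next lemma is closely related to the canonical forms in~\cite{BFS}.

\begin{Lemma}\label{lemma:D}
A normal $X\in\St$ belongs to $\D$ if and only if $\sig(x)=0$ for all real $x$.
\end{Lemma}

\begin{proof}
If $X\in\D$, each real eigenspace has an orthonormal basis of pairs $z,\Sigma z$, so $\Sigma$ has trace zero on it. Conversely, if the traces vanish, each real eigenspace has an orthonormal basis of pairs $z_\pm$ with $\Sigma z_\pm=\pm z_\pm$. The vectors $(z_++z_-)/\sqrt2$, together with orthonormal eigenvectors for the eigenvalues in the open upper half-plane, serve as $z_1,\ldots,z_n$ in~\eqref{basis}.
\end{proof}

\subsection{A certificate of optimality}

Let $\E$ be a subspace orthogonal to $\Sigma\E$, and let $P$ be the orthogonal projector onto $\E$. For $0\leq\theta\leq1$ set
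$$H=\tfrac12(P-\Sigma P\Sigma),\qquad \LL_\theta(Y)=Y+\theta(HY-YH),\qquad \LL=\LL_1.$$
Since $\Sigma H\Sigma=-H$, the operator $\LL_\theta$ maps $\St$ into $\St$. It is self-adjoint for the Frobenius inner product. In an eigenbasis of $H$ it multiplies the entry $(i,j)$ by $1+\theta(h_i-h_j)$, where $h_i\in\{0,\pm\frac12\}$. Hence it is positive definite for $\theta<1$, while $\LL$ is positive semidefinite with
\begin{equation}\label{kernel}
\ker\LL=\{\Sigma W\mid W=PWP\}.
\end{equation}
Writing a matrix as $N+HN-NH$ in order to test the optimality of $N$ goes back to~\cite{Gabriel,Ruhe}.

\begin{Lemma}\label{lemma:certificate}
Let $N$ and $X$ be normal and let $A=\LL_\theta(N)$. Then
$$\|A-X\|_F^2-\|A-N\|_F^2=\langle X-N,\LL_\theta(X-N)\rangle.$$
In particular, $\Cl(A)=\N\cap(N+\ker\LL_\theta)$.
\end{Lemma}

\begin{proof}
We have $\langle X,HX-XH\rangle=\tr(H(XX^H-X^HX))=0$. Hence $\|X\|_F^2=\langle X,\LL_\theta(X)\rangle$, and likewise for $N$. Both sides of the identity now expand to $\|X\|_F^2-2\operatorname{Re}\langle A,X\rangle+\|N\|_F^2$.
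\end{proof}

\subsection{Configurations of subspaces}\label{sec:config}

A \emph{configuration} is a finite simple graph with the following data. Each vertex $u$ carries integers $0\leq d_u\leq m_u$. Each edge $\{u,v\}$ carries two matrices $G_{uv}\in\C^{e\times m_u}$ and $G_{vu}\in\C^{e\times m_v}$, where $e=e_{uv}$. The \emph{size} of the configuration is $\omega=\sum m_u+\sum e_{uv}$.

A family $S$ of subspaces $S_u\subseteq\C^{m_u}$ is \emph{admissible} if
$$G_{uv}S_u\perp G_{vu}S_v\qquad\text{for every edge }\{u,v\}.$$
It is a \emph{solution} if, in addition, $\dim S_u=d_u$ for all $u$. A solution is \emph{regular} if each $S_u$ is mapped bijectively onto $\C^{d_u}$ by $\pi_u=[\,I_{d_u}\ \ 0\,]$.

Fix a configuration, an integer $b\geq2$, and $n\geq(3b+4)\omega$. First attach to each vertex $u$ another $b+1$ neighbors $v$, with $m_v=d_v=0$ and $G_{uv}=I_{m_u}$. These auxiliary vertices impose no conditions. Then assign distinct numbers $c_u\in(0,1)$ to all vertices. For each edge put $a_{uv}=(c_v-c_u)/2$, choose a square matrix $K$ of order $e_{uv}$ with $K^HK=(1-a_{uv}^2)I$, and set
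$$M(y)=\begin{bmatrix}yI&K^H\\-K&yI\end{bmatrix},\qquad y\in\mathbb{R}.$$
This matrix is normal, with the nonreal eigenvalues $y\pm\imath(1-a_{uv}^2)^{1/2}$.

We define a block diagonal matrix $N$ and matrices $V_u\in\C^{2n\times m_u}$. There is one \emph{vertex block} for each $u$, one \emph{shared block} for each edge $\{u,v\}$, and one \emph{private block} of $u$ for each neighbor $v$ of $u$:
$$\begin{array}{l|c|c}
&\text{block of }N&\text{rows of }V_u\text{ in this block}\\ \hline
\text{vertex}&\begin{bmatrix}(c_u+1)I_{d_u}&0\\0&(c_u-1)I_{d_u}\end{bmatrix}&\begin{bmatrix}\pi_u\\ \pi_u\end{bmatrix}\\[3ex]
\text{shared}&M(c_u+a_{uv})=M(c_v+a_{vu})&\begin{bmatrix}(1+a_{uv})G_{uv}\\KG_{uv}\end{bmatrix}\\[3ex]
\text{private}&M(c_u-a_{uv})&\begin{bmatrix}K^HG_{uv}\\(1+a_{uv})G_{uv}\end{bmatrix}
\end{array}$$
All other rows of $V_u$ are zero. The total order of these blocks is at most $2(3b+4)\omega$, and we complete $N$ to order $2n$ with copies of $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. On every block we take $\Sigma=\diag(I,-I)$ with halves of equal order. Then $N\in\St$ is normal. Note that $N$ and $\Sigma$ do not depend on the entries of the matrices $G_{uv}$.

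Multiplying block by block gives
\begin{equation}\label{relations}
NV_u=c_uV_u+\Sigma V_u,\qquad V_u^H\Sigma V_v=0\quad\text{for all }u,v.
\end{equation}
For $u=v$ the second relation holds because the shared and the private block of an edge contribute $\pm2a_{uv}(1+a_{uv})G_{uv}^HG_{uv}$. For $u\neq v$ it holds because $(1+a_{uv})(1+a_{vu})I=K^HK$. In the same way, for $u\neq v$,
\begin{equation}\label{gram}
V_u^HV_v=\begin{cases}2(1-a_{uv}^2)G_{uv}^HG_{vu}&\text{if }\{u,v\}\text{ is an edge},\\0&\text{otherwise}.\end{cases}
\end{equation}
Thus $S$ is admissible exactly when the subspaces $V_uS_u$ are mutually orthogonal.

\begin{Lemma}\label{lemma:krylov}
If $\sum_{j=0}^b\sum_uN^jV_ux_{ju}=0$, then all vectors $x_{ju}$ are zero.
\end{Lemma}

\begin{proof}
Consider the private block $M(y)$ of $u$ that belongs to an auxiliary neighbor $v$. Put $\eta=(1-a_{uv}^2)^{1/2}$ and $\lambda=y+\imath\eta$. The matrix $L=[\,\imath\eta I\ \ K^H\,]$ satisfies $LM(y)=\lambda L$. Applying $L$ to the rows of the given relation in this block yields
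$$(\imath\eta+1+a_{uv})K^H\sum_{j=0}^b\lambda^jx_{ju}=0.$$
The auxiliary neighbors of $u$ give $b+1$ distinct values of $\lambda$, so $x_{0u}=\cdots=x_{bu}=0$.
\end{proof}

Let $\E$ be the sum of the ranges of the $V_u$. It is orthogonal to $\Sigma\E$ by~\eqref{relations}. With the corresponding operator $\LL$ we define
\begin{equation}\label{A}
A=\LL(N)\in\St.
\end{equation}

\begin{Theorem}\label{tm:closest}
The matrix~\eqref{A} has the following properties.
\begin{itemize}
\item[(a)] The set $\Cl(A)$ consists of the matrices $N+\Sigma W$, where $W=\sum_uW_u$, $W_u=V_uw_uV_u^H$, each $I+W_u$ is unitary, and the ranges of the $w_u$ form an admissible family. For these matrices $I+W$ is unitary.
\item[(b)] The set $\Cl(A)\cap\St$ consists of the matrices
$$X_S=N-2\Sigma\sum_u\Pi_u,$$
where $S$ is admissible and $\Pi_u$ is the orthogonal projector onto $V_uS_u$.
\item[(c)] For admissible $S$, we have $X_S\in\D$ if and only if $S$ is a solution. If $S$ is a regular solution, then $X_S$ has no real eigenvalues.
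\end{itemize}
\end{Theorem}

\begin{proof}
(a) By Lemma~\ref{lemma:certificate} and~\eqref{kernel}, we have to determine when $X=N+\Sigma W$ with $W=PWP$ is normal. The columns of all $V_u$ together are linearly independent by Lemma~\ref{lemma:krylov}. So there is $B=PBP$ with $BV_u=c_uV_u$, and~\eqref{relations} gives $NP=B+\Sigma P$. Using $N^H\Sigma=\Sigma N$ we obtain
\begin{align*}
X^HX-XX^H={}&(W+W^H+W^HW)-\Sigma(W+W^H+WW^H)\Sigma\\
&+\Sigma(BW-WB^H)+(BW-WB^H)^H\Sigma.
\end{align*}
The four terms occupy different blocks with respect to $\E\oplus\Sigma\E$. Hence $X$ is normal if and only if $I+W$ is unitary and $BW=WB^H$.

There is a unique expansion $W=\sum_{u,v}V_uw_{uv}V_v^H$. The second condition says that $(c_u-c_v)w_{uv}=0$, so only the terms $w_u=w_{uu}$ remain. Now expand $W+W^H+W^HW=0$ in the same way. The term $(u,u)$ says that $I+W_u$ is unitary. The term $(u,v)$ with $u\neq v$ says that $w_u^HV_u^HV_vw_v=0$, which is admissibility by~\eqref{gram}.

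(b) We have $X\in\St$ if and only if $W$ is Hermitian, that is, if and only if all $W_u$ are Hermitian. For Hermitian $W_u$, the matrix $I+W_u$ is unitary exactly when $-W_u/2$ is an orthogonal projector.

(c) Let $\T_u$ be the direct sum of the vertex block of $u$, its private blocks, and the subspaces $G_{uv}S_u\oplus KG_{uv}S_u$ of its shared blocks. The spaces $\T_u$ are mutually orthogonal and invariant under $N$ and $\Sigma$, and $V_uS_u\subseteq\T_u$. On the orthogonal complement of their sum, $X_S$ equals $N$ and has no real eigenvalues. On $\T_u$ the operator $U=N-c_uI$ is unitary, and by~\eqref{relations}
$$X_S-c_uI=U(I-2\Pi_u)$$
is unitary as well. Hence the only possible real eigenvalues on $\T_u$ are $c_u\pm1$. These numbers are all distinct as $u$ varies.

On $\T_u$ we have $\tr\Sigma=0$, and~\eqref{traceformula} applied to $N$ gives $\tr(\Sigma U)=2d_u$. Applying~\eqref{traceformula} to $X_S$ we get
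\begin{align*}
\sig(c_u+1)+\sig(c_u-1)&=0,\\
\sig(c_u+1)-\sig(c_u-1)&=\tr(\Sigma U-2\Pi_u)=2(d_u-\dim S_u).
\end{align*}
The first assertion follows from Lemma~\ref{lemma:D}.

Let $S$ be a regular solution and let $U(I-2\Pi_u)z=\pm z$ for some $z\in\T_u$. The space $\ker(U\mp I)$ is one half of the vertex block. By regularity, its orthogonal projector $P_\pm$ maps $V_uS_u$ bijectively onto it. Applying $P_\pm$ to the equation gives $P_\pm\Pi_uz=0$, so $\Pi_uz=0$. Then $Uz=\pm z$ and $z\perp V_uS_u$. It follows that $z\perp P_\pm V_uS_u=\ker(U\mp I)$, and $z=0$.
\end{proof}

\section{Packing many equations into a small configuration}\label{sec:packing}

A \emph{program} of order $m$ and length $\ell$ is a list $Y_0,\ldots,Y_\ell$ of $m\times m$ matrices. The entry $Y_0=Y$ is the unknown. Every other entry is a constant, or the sum or the product of two earlier entries with different indices. An entry may carry a \emph{test} $Y_j=R_j$, where $R_j$ is a constant. The program \emph{accepts} $Y$ if all tests hold. The requirement on the indices is harmless, since an entry can be copied by adding zero.

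\subsection{Entrywise products}

We want to perform about $m^2$ independent scalar multiplications with only a few operations on matrices of order $m$. The weights in the following proof are a variant of those in~\cite{Strassen}. We apply them to one digit of the indices at a time, which keeps the program short.

\begin{Lemma}\label{lemma:hadamard}
For every $s\geq2$ there are powers of two $\mu$ and $m$ with
$$\sqrt s\leq\mu\leq m\leq\sqrt s\,e^{O(\sqrt{\log s})}$$
such that the entrywise product $Y\circ Y'$ of two $\mu\times\mu$ matrices, padded with zeros to order $m$, can be formed from $Y$, $Y'$ and constants by $e^{O(\sqrt{\log s})}$ matrix sums and products. The constants are rational and can be computed in time polynomial in $s$.
\end{Lemma}

\begin{proof}
Let $r=\lceil\sqrt{\log_2s}\,\rceil$ and let $q$ be the least power of two with $q^{2r}\geq s$. Put $\mu=q^r$ and $m=(2q)^r$. Since $q<2s^{1/(2r)}$, we have $q\leq2^{1+r/2}$ and $m\leq4^r\sqrt s$. Index the rows and columns by $\{0,\ldots,2q-1\}^r$, with the $\mu$ indices from $\{0,\ldots,q-1\}^r$ listed first.

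For $\tau\neq0$ define three linear maps on matrices of order $2q$ by
$$\alpha(E_{ij})=\tau^{j^2}E_{i,i+j},\qquad\beta(E_{ij})=\tau^{-j^2-2ij}E_{i+j,j},\qquad\zeta(E_{ij})=\tau^{2ij}E_{ij}$$
for $0\leq i,j<q$, and by zero on the other matrix units. If $i+j'=i'+j$, then $j'^2-j^2-2i'j+2ij=(j-j')^2$. Therefore
$$\zeta\big(\alpha(E_{ij'})\beta(E_{i'j})\big)=\begin{cases}\tau^{(j-j')^2}E_{ij}&\text{if }i+j'=i'+j,\\0&\text{otherwise}.\end{cases}$$
The power $\tau^0$ occurs exactly when $j=j'$ and $i=i'$. Passing to tensor powers, we see that
$$\zeta^{\otimes r}\big(\alpha^{\otimes r}(Y)\,\beta^{\otimes r}(Y')\big)$$
is a polynomial in $\tau$ of degree less than $rq^2$ with constant term $Y\circ Y'$. By interpolation, $Y\circ Y'$ is a rational linear combination of its values at $\tau=1,\ldots,rq^2$.

Each tensor power is a composition of $r$ maps that act on a single digit. Each of these is a sum of $q^2$ maps $Y\mapsto CYC'$ with constant $C$ and $C'$. Altogether we use $O(r^2q^4)$ operations, and the entries of the constants have bit length polynomial in $r$ and $q$.
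\end{proof}

\subsection{From programs to configurations}

For $Y\in\C^{m\times m}$ write $\gr(Y)=\{(x,Yx)\mid x\in\C^m\}$.

\begin{Lemma}\label{lemma:program}
For every program of order $m$ and length $\ell\geq1$ there is a configuration of size $O(\ell m)$, with a distinguished vertex $v_0$, such that:
\begin{itemize}
\item[(i)] a solution with $S_{v_0}=\gr(Y^H)$ exists if and only if $Y$ is accepted;
\item[(ii)] this solution is regular, and $S_u$ is the range of a matrix $B_u(Y)$ that satisfies $\pi_uB_u(Y)=I$, is polynomial in the entries of $Y$ and $\bar Y$, and does not depend on the $R_j$;
\item[(iii)] the constants $R_j$ enter the configuration only as blocks of the matrices $G_{uv}$.
\end{itemize}
\end{Lemma}

\begin{proof}
Put $\Omega=\left[\begin{smallmatrix}0&-I\\I&0\end{smallmatrix}\right]$. Then $\Omega\gr(C^H)=\gr(C)^\perp$ for every $C$. For each entry $Y_j$ take a vertex $v_j$ with $(m_{v_j},d_{v_j})=(2m,m)$. To \emph{tie} a linear map $G\colon\C^{m_u}\to\C^{2m}$ to $v_j$ means to add the edge $\{u,v_j\}$ with $G_{uv_j}=G$ and $G_{v_ju}=\Omega$. We add one vertex $u$ for each entry other than $Y_0$ and one for each test.
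\begin{itemize}
\item For a constant or a test $Y_j=C$, take $(m_u,d_u)=(m,m)$ and tie $x\mapsto(x,Cx)$ to $v_j$.
\item For $Y_j=Y_k+Y_l$, take $(m_u,d_u)=(3m,m)$ with coordinates $(x,y,z)$. Tie $(x,y)$ to $v_k$, $(x,z)$ to $v_l$, and $(x,y+z)$ to $v_j$.
\item For $Y_j=Y_kY_l$, take the same dimensions. Tie $(x,y)$ to $v_l$, $(y,z)$ to $v_k$, and $(x,z)$ to $v_j$.
\end{itemize}
Consider a solution with $S_{v_0}=\gr(Y^H)$. We claim by induction that $S_{v_j}=\gr(Y_j^H)$. For a product, the first two ties force $y=Y_lx$ and $z=Y_ky$ on $S_u$. As $\dim S_u=m$, this gives $S_u=\{(x,Y_lx,Y_kY_lx)\}$. The third tie then says that $\Omega S_{v_j}\perp\gr(Y_j)$, so $S_{v_j}=\gr(Y_j^H)$. Sums and constants are treated in the same way. These subspaces do satisfy all ties used in the induction, and the remaining ties hold exactly when the tests hold. Assertions (ii) and (iii) can be read off from the construction.
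\end{proof}

\section{Rate of convergence of Jacobi-type algorithms}\label{sec:rate}

In this section we prove the following two theorems.

\begin{Theorem}\label{tm:lower}
There is an absolute constant $\kappa$ with the following property. Let $\St$ be any of the four classes, let $b\geq2$, and suppose that
$$s=\big\lfloor(n/b)^2e^{-\kappa\sqrt{\log n}}\big\rfloor\geq2.$$
Put $p=2^s$. Then there are $A\in\St$ of order $2n$ and $c,C>0$ such that the following holds for all sufficiently small $\varepsilon>0$.
\begin{itemize}
\item[(i)] Some closest normal matrix to $A$ lies in $\St$ and has no exceptional eigenvalues. In particular, $\Cl_\D(A)\subseteq\Cl(A)$.
\item[(ii)] There is $A'\in\St$ with $\|A'-A\|_F\leq C\varepsilon^p$ whose closest normal matrix $X'$ is unique, lies in $\St$, has no exceptional eigenvalues, and satisfies $\dist(X',\Cl(A))\geq\varepsilon$.
\item[(iii)] There is $Z_0\in\G$ with
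$$\max_\G f_A-f_A(Z_0)\leq C\varepsilon^{2p},\qquad\dist(X_A(Z_0),\Cl_\D(A))\leq C\varepsilon,$$
such that every ascent sequence of width $b$ that starts at $Z_0$ satisfies
$$\dist(X_A(Z_k),\Cl(A))\geq\varepsilon\qquad\text{for all }k\leq c\,\varepsilon^{1-p}.$$
\end{itemize}
\end{Theorem}

The sequence in (iii) need not preserve the structure. An algorithm that always starts from the identity is covered by taking $Z_0^HAZ_0\in\St$ as its input.

\begin{Theorem}\label{tm:upper}
Put $p_n=21^{8n^2}$. For every $A\in\St$ of order $2n$ and every $\gamma>0$ there are $C,\delta>0$ such that:
\begin{itemize}
\item[(i)] if $A'\in\St$, $\|A'-A\|_F\leq1$ and $X'\in\Cl_\D(A')$, then
$$\dist(X',\Cl_\D(A))\leq C\|A'-A\|_F^{1/p_n};$$
\item[(ii)] if a sequence in $\G$ satisfies~\eqref{gain} and $f_A(Z_0)\geq\max_\G f_A-\delta$, then
$$\dist(X_A(Z_k),\Cl_\D(A))\leq Ck^{-1/p_n},\qquad k\geq1.$$
\end{itemize}
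\end{Theorem}

For small $\varepsilon$, Theorem~\ref{tm:upper} applies to the starting points from Theorem~\ref{tm:lower}. So the algorithm of~\cite{BK} does approach the set of closest matrices from these points, and the delay is not caused by a nonoptimal stationary point.

The proof of Theorem~\ref{tm:lower} rests on two lemmas. Lemma~\ref{lemma:curve} provides almost optimal matrices that are comparatively far from all optimal ones, and Lemma~\ref{lemma:step} shows that only short steps are possible from there. Before that, we define $A$.

Take $\mu$ and $m$ from Lemma~\ref{lemma:hadamard}. List the entries of a $\mu\times\mu$ matrix $Y$ row by row as $y_1,\ldots,y_{\mu^2}$. Let $T$ have ones on the first subdiagonal and zeros elsewhere, and let $E_{1\mu}$ be the matrix unit in the upper right corner. The equation
\begin{equation}\label{chain}
Y\circ Y-YT-T^HYE_{1\mu}=R
\end{equation}
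with $R=0$ says that $y_j^2=y_{j+1}$ for $j<\mu^2$ and $y_{\mu^2}^2=0$. Its only solution is $Y=0$. On the other hand, for $0\leq t\leq1$ the matrix $Y(t)$ with entries $y_j=t^{2^{j-1}}$ solves~\eqref{chain} with a right-hand side $R(t)$ of norm $t^{2^{\mu^2}}\leq t^p$.

Put $Q=\diag(I_\mu,0)$ and consider the program of order $m$ that tests $Y-QYQ=0$ and~\eqref{chain}. For $R=0$ it accepts only $Y=0$. By Lemmas~\ref{lemma:hadamard} and~\ref{lemma:program} it gives a configuration of size $\omega\leq\sqrt s\,e^{O(\sqrt{\log s})}$. Since $\log s\leq2\log n$, we have $(3b+4)\omega\leq n$ when $\kappa$ is large enough. Let $A$ be the matrix~\eqref{A} for this configuration with $R=0$. From now on the implied constants may depend on $A$. For normal $X$ put
\begin{equation}\label{gap}
g(X)=\|A-X\|_F^2-\dist(A,\N)^2=\|\LL^{1/2}(X-N)\|_F^2,
\end{equation}
where the second equality is Lemma~\ref{lemma:certificate}.

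\begin{Lemma}\label{lemma:curve}
There are $c_1>0$ and, for all small $t\geq0$, matrices $X(t)\in\D$ without real eigenvalues such that $X(0)\in\Cl(A)$, $\|X(t)-X(0)\|_F=O(t)$, and
$$\dist(X(t)-N,\ker\LL)=O(t^p),\qquad\dist(X(t),\Cl(A))\geq c_1t.$$
\end{Lemma}

\begin{proof}
Repeat the construction with $R(t)$ in place of $0$. The matrices $N$ and $\Sigma$ stay the same, while each $V_u$ is replaced by some $V_u'=V_u+O(t^p)$. The new configuration has the regular solution given by $B_u=B_u(Y(t))$. Let $X(t)$ be the corresponding matrix from Theorem~\ref{tm:closest}(b). By part (c) it lies in $\D$ and has no real eigenvalues. Also $X(0)\in\Cl(A)$.

Let $\Pi_u(t)$ be the orthogonal projector onto the range of $V_uB_u$. This matrix has full column rank and depends smoothly on $t$, so
\begin{equation}\label{curve}
X(t)=N-2\Sigma\sum_u\Pi_u(t)+O(t^p).
\end{equation}
Together with~\eqref{kernel}, this gives both upper estimates.

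For the lower estimate take any $X=N+\Sigma\sum_uW_u\in\Cl(A)$ and put $\eta=\|X(t)-X\|_F+t^p$. The term $(u,u)$ of the expansion $W=\sum V_uw_{uv}V_v^H$ depends linearly on $W$. Hence~\eqref{curve} implies $W_u=-2\Pi_u(t)+O(\eta)$. Set $B_u'=-\frac12w_uV_u^HV_uB_u$. Then
$$V_uB_u'=-\tfrac12W_uV_uB_u=V_uB_u+O(\eta),$$
and so $B_u'=B_u+O(\eta)$.

If $\eta$ is below a fixed positive constant, all $\pi_uB_u'=I+O(\eta)$ are invertible. The range of $B_u'$ lies in the range of $w_u$, so these ranges form a regular solution of the configuration with $R=0$. Its subspace at $v_0$ is $\gr(Y'^H)$ for some $Y'=Y(t)+O(\eta)$. By Lemma~\ref{lemma:program}, $Y'$ is accepted, hence $Y'=0$ and $t\leq\|Y(t)\|_F=O(\eta)$. For larger $\eta$ the estimate $t=O(\eta)$ is trivial. Since $p>1$, it follows that $\|X(t)-X\|_F\geq c_1t$ for small $t$.
\end{proof}

\begin{Lemma}\label{lemma:step}
There is $C_1$ such that, whenever unitary matrices $Z$ and $Z'$ differ in at most $b$ columns and $f_A(Z')\geq f_A(Z)$,
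$$\|X_A(Z')-X_A(Z)\|_F^2\leq C_1\,g(X_A(Z)).$$
\end{Lemma}

\begin{proof}
Suppose not. Then there are pairs $Z_j,Z_j'$ as in the statement for which $X_j=X_A(Z_j)$ and $\Delta_j=X_A(Z_j')-X_j$ satisfy $\|\Delta_j\|_F^2>j\,g(X_j)$. Since $\|\Delta_j\|_F\leq2\|A\|_F$, we have $g(X_j)\to0$. From~\eqref{gap} and $g(X_j+\Delta_j)\leq g(X_j)$ we get
$$\|\LL^{1/2}(\Delta_j)\|_F\leq2\sqrt{g(X_j)}=o(\|\Delta_j\|_F).$$
The columns in which $Z_j$ and $Z_j'$ differ span the same subspace in both matrices. Its orthogonal projector $P_j$ has rank at most $b$, commutes with $X_j$, and satisfies $\Delta_j=\Delta_jP_j$.

Pass to a subsequence along which $X_j\to X$, $P_j\to P_*$ and $\Delta_j/\|\Delta_j\|_F\to\Delta$. Then $X\in\Cl(A)$ commutes with $P_*$, and $\Delta=\Delta P_*$ is a nonzero element of $\ker\LL$. By~\eqref{kernel}, a nonzero vector $z$ from the range of $\Delta^H$ lies both in $\E$ and in the range of $P_*$. The latter is invariant under $X$ and has dimension at most $b$. Hence $z,Xz,\ldots,X^bz$ are linearly dependent.

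Write $X=N+\Sigma W$ as in Theorem~\ref{tm:closest}(a). Since $I+W$ is unitary, $z'=(I+W)z$ is a nonzero vector in $\E$. Put $\E_j=\E+N\E+\cdots+N^j\E$. By~\eqref{relations}, we have $Xz\in Nz'+\E_0$, and the range of $X-N$ lies in $\E_1$. By induction,
$$X^jz\in N^jz'+\E_{j-1},\qquad j\geq1.$$
Lemma~\ref{lemma:krylov} now shows that $X^jz\in\E_j\setminus\E_{j-1}$ for $1\leq j\leq b$. So $z,Xz,\ldots,X^bz$ are linearly independent, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:lower}]
The matrix $X(0)$ proves (i). For the other two parts put $t=2\varepsilon/c_1$.

For (ii) take $A'=\LL_\theta(X(t))$ with $\theta=1-t^p$. By Lemma~\ref{lemma:certificate}, $X(t)$ is the only closest normal matrix to $A'$. By Lemma~\ref{lemma:curve} it has the required properties, and
$$A'-A=\LL(X(t)-N)-t^p\big(HX(t)-X(t)H\big)=O(t^p).$$

For (iii) choose $Z_0\in\G$ that diagonalizes $X(t)$. The matrix $X_A(Z_0)$ is the orthogonal projection of $A$ onto the space of matrices diagonalized by $Z_0$. Hence, by~\eqref{gap} and Lemma~\ref{lemma:curve},
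$$g(X_A(Z_0))+\|X_A(Z_0)-X(t)\|_F^2=g(X(t))=O(t^{2p}).$$
By (i) we have $g(X_A(Z_0))=\max_\G f_A-f_A(Z_0)$ and $X(0)\in\Cl_\D(A)$, so both estimates for $Z_0$ follow. Along an ascent sequence $g(X_A(Z_k))$ does not increase. By Lemma~\ref{lemma:step}, each step therefore moves $X_A(Z_k)$ by $O(t^p)$, and
$$\dist(X_A(Z_k),\Cl(A))\geq c_1t-C_2(k+1)t^p,$$
where $C_2$ does not depend on $k$, $t$, or the sequence. For small $c$ and $\varepsilon$, the right-hand side is at least $\varepsilon$ whenever $k\leq c\,\varepsilon^{1-p}$.
\end{proof}

For the upper bound we use two known inequalities. The first is due to Kurdyka and Spodzieja~\cite{KS}: if $\Phi$ is a real polynomial map of degree $d$ in $\nu$ variables, then near each of its zeros
$$\|\Phi(x)\|\geq c\,\dist(x,\Phi^{-1}(0))^{d(6d-3)^{\nu-1}}$$
for some $c>0$. The second is the gradient inequality of \L{}ojasiewicz~\cite{Loj}: near a zero of a real analytic function $\psi$ we have $\|\grad\psi\|\geq c|\psi|^\rho$ for some $c>0$ and $\rho<1$.

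\begin{proof}[Proof of Theorem~\ref{tm:upper}]
Put $\psi=\max_\G f_A-f_A$. Apply the first inequality to
$$\Phi(Z)=(Z^HZ-I,\ \Sigma Z-Z\Sigma,\ \psi(Z)),$$
which has degree at most $4$ in $8n^2$ real variables. The group $\G$ is compact and $X_A$ is Lipschitz on it. Therefore
\begin{equation}\label{errorbound}
\dist(X_A(Z),\Cl_\D(A))\leq C\psi(Z)^{1/p_n},\qquad Z\in\G.
\end{equation}

In (i) we have $X'=X_{A'}(Z)$, where $Z$ maximizes $f_{A'}$ on $\G$. Since $|f_A-f_{A'}|=O(\|A-A'\|_F)$ on $\G$, also $\psi(Z)=O(\|A-A'\|_F)$. Now use~\eqref{errorbound} and $\|X'-X_A(Z)\|_F\leq\|A-A'\|_F$.

For (ii), the gradient inequality and compactness give $\delta\in(0,1)$ and $c>0$ such that $\|\grad\psi\|_F\geq c\psi$ wherever $\psi\leq\delta$. By~\eqref{gain}, the numbers $\psi_k=\psi(Z_k)$ satisfy $\psi_{k+1}\leq\psi_k-\gamma c^2\psi_k^2$. As long as they are positive, $1/\psi_{k+1}\geq1/\psi_k+\gamma c^2$. Hence $\psi_k\leq1/(\gamma c^2k)$, and~\eqref{errorbound} completes the proof.
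\end{proof}

\begin{Remark}
The matrices in Theorem~\ref{tm:lower} are far from generic. They have many closest normal matrices, and they have exceptional eigenvalues themselves, because $AV_u=c_uV_u$. The starting point depends on $\varepsilon$, so we do not claim an asymptotic rate for a single sequence. Also, the slow quantity is the error in the matrix $X_A(Z_k)$. The error in the value of $f_A$ is $O(1/k)$ under the assumptions of Theorem~\ref{tm:upper}(ii).
\end{Remark}

\section{Complexity of the maximization problem}\label{sec:complexity}

The same construction limits algorithms that are not of Jacobi type. Consider the following decision problem for a fixed class $\St$. Given $A\in\St$ of order $2n$ with entries in $\mathbb{Q}(\imath)$, and given $\vartheta\in\mathbb{Q}$, decide whether
\begin{equation}\label{decision}
\max_{Z\in\G}f_A(Z)\geq\vartheta.
\end{equation}
Let $L$ be the bit length of the input. The question asks for a solution of one equation and one inequality of degree at most $4$ in $8n^2$ real unknowns. It can therefore be answered in time $2^{O(n^2)}L^{O(1)}$ by~\cite{Renegar}.

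The exponential time hypothesis states that, for some $c>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{c\nu})$. By~\cite{IPZ}, it implies that 3-SAT with $w$ clauses cannot be solved in time $2^{o(w)}$.

\begin{Theorem}\label{tm:eth}
Assume the exponential time hypothesis. For each of the four classes and each $\delta>0$, no algorithm decides~\eqref{decision} in time $2^{O(n^{2-\delta})}L^{O(1)}$. This remains true if a matrix from $\Cl(A)\cap\St$ is supplied with the input.
\end{Theorem}

\begin{proof}
Take a formula with $w$ clauses of three literals each, and apply Lemma~\ref{lemma:hadamard} with $s=3w$.

First we show that any permutation of the entries of a $\mu\times\mu$ matrix is cheap. By the theorem of Bene\v{s}~\cite{Benes}, a permutation of $\{0,1\}^\nu$ is a product of $2\nu-1$ permutations, each of which swaps some of the pairs that differ in one fixed bit. The factors can be found in time polynomial in $2^\nu$. For $2^\nu=\mu^2$ each factor has the form
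$$Y\mapsto C\circ Y+C'\circ(TY)\qquad\text{or}\qquad Y\mapsto C\circ Y+C'\circ(YT),$$
where $T$ is a permutation matrix and $C,C'$ have entries $0$ and $1$. So $O(\log\mu)$ entrywise products suffice. Packed data are routed in the same way in~\cite{GHS}.

Assign one entry of $Y$ to each occurrence of a variable. Let $\sigma$ permute the occurrences of each variable cyclically, and let $\sigma'$ permute the three positions of each clause cyclically. Choose constants $C_0,C_1$ so that $\widehat Y=C_0+C_1\circ Y$ has the entry $1-y$ at a positive literal, $y$ at a negative literal, and $0$ at unused positions. The tests
$$Y-QYQ=0,\quad Y\circ Y-Y=0,\quad\sigma(Y)-Y=0,\quad\widehat Y\circ\sigma'(\widehat Y)\circ\sigma'(\sigma'(\widehat Y))=0$$
accept some $Y$ if and only if the formula is satisfiable. Every accepted $Y$ has $\|Y\|_2\leq m$. Take the configuration of this program from Lemma~\ref{lemma:program}.

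We still have to force $S_{v_0}$ to be a graph. Add vertices $u_1,u_2,u_3$ with ambient dimension $3m$ and prescribed dimensions $m,2m,m$. Add three edges that express
$$S_{u_1}\perp S_{u_2},\qquad S_{u_2}\perp S_{u_3},\qquad S_{u_1}\perp\diag(m^2I,-I,-I)S_{u_3},$$
and tie the coordinates $(x,y)$ of $u_1$ to $v_0$. In a solution $S_{u_1}=S_{u_3}$, so $m^2\|x\|^2=\|y\|^2+\|z\|^2$ on $S_{u_1}$. Hence $S_{u_1}=\{(x,Yx,Y'x)\}$ for some $Y,Y'$, and $S_{v_0}=\gr(Y^H)$. Conversely, if $\|Y\|_2\leq m$, the new conditions are met with $Y'=(m^2I-Y^HY)^{1/2}$. Thus the enlarged configuration has a solution exactly when the formula is satisfiable. Its size is $\omega=w^{1/2+o(1)}$.

Construct $A$ and $N$ as in Subsection~\ref{sec:config} with $b=2$ and $n=10\omega$. Then $N\in\Cl(A)\cap\St$. For $\vartheta=\|A\|_F^2-\|A-N\|_F^2$, inequality~\eqref{decision} holds if and only if $\Cl(A)$ meets $\D$. By Theorem~\ref{tm:closest}(b) and (c), this happens if and only if the formula is satisfiable.

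It remains to check that the data can be computed exactly in polynomial time. Take equally spaced rational $c_u$. By the four squares theorem, $1-a_{uv}^2=|\alpha|^2+|\beta|^2$ for some $\alpha,\beta\in\mathbb{Q}(\imath)$. These can be found by direct search, since the denominators are polynomially bounded. All $e_{uv}$ are even, so we may take $K$ to be a direct sum of copies of $\left[\begin{smallmatrix}\alpha&-\bar\beta\\\beta&\bar\alpha\end{smallmatrix}\right]$. If $V$ collects the columns of all $V_u$, then $P=V(V^HV)^{-1}V^H$ also has entries in $\mathbb{Q}(\imath)$. Finally, our diagonal $\Sigma$ is transformed into $F$ or $\imath J$ by permutations and copies of the unitary matrices
$$\frac{1+\imath}2\begin{bmatrix}1&1\\1&-1\end{bmatrix}\qquad\text{or}\qquad\frac{1+\imath}2\begin{bmatrix}1&1\\-\imath&\imath\end{bmatrix},$$
respectively. Since $n^{2-\delta}=o(w)$, an algorithm as in the statement would solve 3-SAT in time $2^{o(w)}$.
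\end{proof}

\end{document}
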